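\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Si}{\mathcal{S}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{argmax}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Strategyproof Consistent Election Systems:\\ Constrained Changes and Valuated Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elections in which each voter approves $W$ of $m$ objects and $W$ objects win, as in Participatory Budgeting with equal costs. Cohen, Cordeiro, Dardilhac and Glaser showed that a total score function, which is given by an $m\times m$ matrix, is strategyproof for all budgets if and only if it has the Constrained Change Property (CCP).

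For $m\ge5$ and any single budget $2\le W\le m-2$, we prove an equivalence of this kind without assuming any scores. Take an anonymous rule on real vote shares that is consistent, continuous and unanimous on objects, and break its ties by a fixed order. It is strategyproof if and only if it satisfies a relaxed CCP, in which the two changes that CCP permits may occur together. The relaxation is necessary, unanimity on objects cannot be weakened to totality, and the equivalence fails for all other pairs with $m\ge4$ and $1\le W<m$.

If such a rule adds up points that ballots give to sets, it has a strategyproof tie break exactly when it is weighted approval voting plus a valuated matroid. For matrices in the same range, the relaxed equivalence holds without totality when no ties occur. If every set is the sole winner somewhere, strategyproofness at one budget already forces CCP at all budgets.
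\end{abstract}

\section{Introduction}

A central question of social choice theory is which ways of aggregating ballots give no voter a reason to lie. Participatory Budgeting is a natural place to ask it. A city that can fund $W$ of $m$ equally costly projects may ask each resident to name $W$ of them, and then fund those named most often. This is Knapsack Voting. It is strategyproof when the utility of a resident is the number of her projects that are funded~\cite{Goel19}.

Cohen, Cordeiro, Dardilhac and Glaser~\cite{CCDG} asked which other rules share this property. Their \emph{score functions} multiply the vector of approval counts by a matrix and elect the $W$ highest entries. Their \emph{Constrained Change Property} (CCP) concerns a voter who replaces an object $\alpha$ by an object $\beta$ on her ballot: at most one winner may be replaced, and only if $\alpha$ leaves or $\beta$ enters. Their main theorem says that a total score function, one for which every outcome is possible, is strategyproof if and only if it satisfies CCP. The matrix is a strong assumption, because it makes the rule linear in the approval counts and blind to everything else. Their proof also uses strategyproofness at all budgets at once.

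We work at a single budget, with $m\ge5$ and $2\le W\le m-2$.

Our first contribution removes the matrix. We consider rules on real vote shares that are consistent and continuous in the style of Young~\cite{Young75}, and \emph{unanimous on objects}: an object on every ballot wins, and an object on no ballot loses. We assume neither neutrality nor scores. We prove that strategyproofness forces such a rule to depend only on approval shares, through comparisons of two objects at a time (Theorem~\ref{th:structure}). With a fixed tie break, the rule is strategyproof if and only if it satisfies a \emph{Relaxed} CCP, in which $\alpha$ may leave and $\beta$ may enter through two separate replacements (Theorem~\ref{th:main}).

Our second contribution is a classification of those among these rules in which every ballot gives arbitrary points to every set. The ones with a strategyproof tie break are exactly those that maximize
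\[
\sum_{o\in S}d_o x_o+\omega(S),
\]
where $x_o$ is the approval share of $o$, the weights $d_o$ are positive, and $\omega$ is a valuated matroid (Theorem~\ref{th:matroid}). Theorems~\ref{th:structure} and~\ref{th:matroid} also hold when nonempty proper ballots of other sizes are admitted.

Unanimity on objects is stronger than totality, so Theorem~\ref{th:main} does not formally contain the theorem of~\cite{CCDG}. Some strengthening is unavoidable, since Theorem~\ref{th:main} is false under totality alone (Proposition~\ref{prop:limits}). Our third contribution therefore treats matrices without unanimity. For score functions without ties, we remove totality altogether, with the Relaxed CCP in place of CCP (Theorem~\ref{th:nontotal}). For those that make every set a sole winner somewhere, we show that strategyproofness at one budget implies CCP at every budget (Theorem~\ref{th:onebudget}).

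Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:consistent} proves the equivalence for consistent rules. Section~\ref{sec:score} treats score voting and the limits of the results. The longer proofs are in the appendix.

\section{Related Work}\label{sec:related}

The closest work is that of Cohen et al.~\cite{CCDG}, which builds on the Knapsack Voting of Goel et al.~\cite{Goel19}. Score functions, totality, CCP and the proof that CCP implies strategyproofness are theirs. Their equivalence is \cite[Theorem~28]{CCDG}.

Consistency goes back to Smith~\cite{Smith73} and Young~\cite{Young75}, and we use Young's idea of studying the convex region in which each outcome wins. Myerson~\cite{Myerson95} studied scoring rules with arbitrary ballots. Lackner and Skowron~\cite{LS21} and Dong and Lederer~\cite{DL} characterized neutral approval-based committee scoring rules through consistency.

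Strategyproofness is known to single out approval voting in several settings. Brandl and Peters~\cite{BP22} combine it with consistency for a single winner. Lackner and Skowron~\cite{LS18} characterize multiwinner approval voting by a stochastic-dominance form of strategyproofness, within a class of neutral scoring rules. Peters~\cite{Peters18} shows that strategyproofness conflicts with proportionality. Object weights appear, for a single winner, in the work of Mass\'o and Vorsatz~\cite{MV08}. We know of no earlier classification of strategyproof non-neutral committee scoring rules beyond the matrices of~\cite{CCDG}.

Valuated matroids are due to Dress and Wenzel~\cite{DW92}. They are the fixed-size form of the gross substitutes valuations of Kelso and Crawford~\cite{KC82}; see Murota~\cite{Murota03}. The sufficiency half of our classification is the standard substitutes argument. Recognizing substitutes from the directions of the boundaries between regions is an idea developed by Baldwin and Klemperer~\cite{BK19}. Our task is to derive those directions from strategyproofness.

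\section{Preliminaries on collective choice with approval ballots}\label{sec:prelim}

Let $\Ob$ be a set of $m$ objects and $\Si$ the family of its subsets of size $W$. Unless stated otherwise,
\begin{equation}\label{eq:range}
m\ge5\qquad\text{and}\qquad 2\le W\le m-2 .
\end{equation}
We write $S-a+b$ for $(S\setminus\{a\})\cup\{b\}$ and $Kab$ for $K\cup\{a,b\}$. Two sets of $\Si$ are \emph{adjacent} if they share $W-1$ objects.

A \emph{ballot domain} is a family $\Ba\supseteq\Si$ of nonempty proper subsets of $\Ob$. The default is $\Ba=\Si$, as in the proofs of~\cite{CCDG}. A \emph{social choice function} $f$ maps every profile of ballots, with any number $n\ge1$ of voters, to a winning set in $\Si$. A voter with sincere ballot $A$ has utility $|A\cap S|$ for $S$. We say that $A$ \emph{prefers} $S$ to $T$ if $|A\cap S|>|A\cap T|$. The function $f$ is \emph{strategyproof} if no voter can ever obtain a set that she prefers by reporting another ballot.

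Let $\Sigma$ be the simplex of real probability distributions on $\Ba$, with vertices $\delta_A$. A profile defines the point $p\in\Sigma$ in which $p_A$ is the fraction of voters who cast $A$. The \emph{approval share} of $o$ is $x_o(p)=\sum_{A\ni o}p_A$. We identify an affine function $h$ on $\Sigma$ with its linear extension to $\R^\Ba$, and write $h(A)$ for $h(\delta_A)$. The constant $1$ and any $m-1$ of the $x_o$ are linearly independent.

\begin{definition}
A \emph{rule} $F$ assigns to each $p\in\Sigma$ a nonempty family $F(p)\subseteq\Si$ of tied winners. The \emph{cell} of $S$ is $C_S=\{p:S\in F(p)\}$. The rule is
\begin{itemize}
\item \emph{consistent} if its cells are closed and $F(tp+(1-t)q)=F(p)\cap F(q)$ whenever $0<t<1$ and this intersection is nonempty;
\item \emph{strictly total} if every $S\in\Si$ satisfies $F(p)=\{S\}$ for some $p$;
\item \emph{unanimous on objects} if, for every $p$ supported on $\Si$, each $S\in F(p)$ contains all objects with $x_o(p)=1$ and none with $x_o(p)=0$.
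\end{itemize}
\end{definition}

Thus rules are anonymous, and continuity is part of our definition of consistency. Unanimity on objects gives $F(\delta_S)=\{S\}$, so it implies strict totality. Totality in~\cite{CCDG} is slightly weaker than strict totality, since there a set may win through the tie break.

A \emph{selection} of $F$ is any social choice function that always returns a member of $F(p)$. It is \emph{ordered} if it returns the first member in a fixed linear order on $\Si$. It is a \emph{priority selection} if that order is the lexicographic one induced by an order on the objects.

\section{Properties of consistent rules}\label{sec:consistent}

\subsection{The Relaxed Constrained Change Property}

In a \emph{switch from $\alpha$ to $\beta$}, one voter replaces her ballot $A$, where $\alpha\in A$ and $\beta\notin A$, by $A-\alpha+\beta$.

\begin{definition}\label{def:ccp}
A change of the winning set from $S$ to $T$ is \emph{allowed} for a switch from $\alpha$ to $\beta$ if one of the following holds:
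\begin{enumerate}
\item $T=S$;
\item $S\setminus T=\{\alpha\}$;
\item $T\setminus S=\{\beta\}$;
\item $|S\setminus T|=2$, $\alpha\in S\setminus T$ and $\beta\in T\setminus S$.
\end{enumerate}
A social choice function satisfies the \emph{Relaxed CCP} (RCCP) if every switch causes an allowed change. It satisfies \emph{CCP}~\cite{CCDG} if only cases 1--3 occur.
\end{definition}

\begin{lemma}\label{lem:allowed}
Under~\eqref{eq:range}, the change from $S$ to $T$ is allowed if and only if, for all $A\in\Si$,
\begin{equation}\label{eq:mono}
|A\cap S|\ge|A\cap T|\ \text{ if }\alpha\in A,\ \beta\notin A,
\qquad
|A\cap S|\le|A\cap T|\ \text{ if }\beta\in A,\ \alpha\notin A .
\end{equation}
The ``only if'' part holds for all $m$ and $W$.
\end{lemma}

\begin{proposition}\label{prop:suff}
For all $m$ and $W$, RCCP implies strategyproofness.
\end{proposition}

\begin{proof}
We follow \cite[Theorem~9]{CCDG}. Any report is reached from the sincere ballot $A$ by switches from objects in $A$ to objects outside $A$. By~\eqref{eq:mono}, none of them increases the utility of $A$.
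\end{proof}

\subsection{Cells and walls}

In this subsection the ballot domain is arbitrary, and $F$ is consistent and strictly total. Interiors and codimensions refer to the affine hull of $\Sigma$.

A \emph{wall} is a common facet of two cells $C_S$ and $C_T$. Its \emph{form} $h_{ST}=-h_{TS}$ is a nonzero affine function that vanishes on it and is nonnegative on $C_S$. The form is unique up to a positive factor. A \emph{ridge} is a face of a cell that has codimension two and meets the interior of $\Sigma$. The first lemma justifies these terms.

\begin{lemma}\label{lem:cells}
The cells are full-dimensional polytopes, and any two meet in a common proper face, possibly empty. Moreover:
\begin{enumerate}
\item $C_S$ is cut out of $\Sigma$ by the inequalities $h_{ST}\ge0$ of its walls, and $C_S\cap\{h_{ST}=0\}=C_S\cap C_T$;
\item $F=\{S\}$ in the interior of $C_S$, and $F=\{S,T\}$ in the relative interior of a wall between $S$ and $T$;
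\item if $F(p)=\{S,T\}$ for some $p$, with $S\ne T$, then there is a wall between $S$ and $T$.
\end{enumerate}
\end{lemma}

Strategyproofness enters through voters who are pivotal at a wall.

\begin{lemma}\label{lem:pivot}
Let $f$ be a selection of $F$.
\begin{enumerate}
\item If a wall has $h_{ST}(A)>h_{ST}(B)$, then in some profile one voter changes the outcome from $S$ to $T$ by reporting $B$ instead of $A$.
\item If $f$ is strategyproof, then for every wall each ballot that prefers $S$ to $T$ maximizes $h_{ST}$ over $\Ba$, and each ballot that prefers $T$ to $S$ minimizes it. In particular $h_{ST}(S)>0$, and $F(\delta_S)=\{S\}$ for all $S$.
\end{enumerate}
\end{lemma}

\emph{For the next four lemmas, assume that $F$ has a strategyproof selection.} Lemma~\ref{lem:pivot} does not determine $h_{ST}$ on the ballots that are indifferent between $S$ and $T$, and controlling these ballots is the main difficulty. Call a form \emph{additive} if it is an affine function of the approval shares.

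\begin{lemma}\label{lem:additive}
If the form $h_{ST}$ of a wall is additive, then $S$ and $T$ are adjacent, say $T=S-a+b$. If also $\Ba=\Si$, then $h_{ST}=\lambda x_a-\mu x_b+\kappa$ with $\lambda,\mu\ge0$.
\end{lemma}

A \emph{triangle} consists of three pairwise adjacent sets. Unanimity on objects forces the three sets to tie somewhere. This gives a linear relation between their forms, which fixes the influence of the indifferent ballots.

\begin{lemma}\label{lem:adjacent}
Let $F$ be unanimous on objects.
\begin{enumerate}
\item For each triangle $S,T,U$, some $q$ supported on these three ballots has $F(q)=\{S,T,U\}$.
\item Any adjacent sets $S$ and $T=S-a+b$ share a wall, and $h_{ST}=\lambda x_a-\mu x_b+\kappa$ with $\lambda,\mu>0$.
\end{enumerate}
\end{lemma}

It remains to exclude all other walls. We first use a count of angles to describe how walls meet, and then a convexity argument.

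\begin{lemma}\label{lem:ridge}
Every ridge lies in three or four cells. If there are four, the walls around it form two opposite pairs, each contained in a hyperplane. If there are three, say $C_S,C_T,C_U$, then $h_{ST}(T)\ne h_{ST}(U)$ or $h_{SU}(T)\ne h_{SU}(U)$.
\end{lemma}

\begin{lemma}\label{lem:long}
If $F$ is unanimous on objects, then every wall separates adjacent sets.
\end{lemma}

Lemmas~\ref{lem:cells}, \ref{lem:adjacent} and~\ref{lem:long} together give the following theorem.

\begin{theorem}\label{th:structure}
Let $m\ge5$ and $2\le W\le m-2$. On any ballot domain, let $F$ be consistent and unanimous on objects, and suppose that some selection of $F$ is strategyproof. Then there are constants $\lambda^S_{ab},\mu^S_{ab}>0$ and $\kappa^S_{ab}$ such that
\[
S\in F(p)\iff \lambda^S_{ab}\,x_a(p)-\mu^S_{ab}\,x_b(p)+\kappa^S_{ab}\ge0
\quad\text{for all }a\in S,\ b\notin S .
\]
In particular, $F$ depends only on the approval shares.
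\end{theorem}

\subsection{The equivalence}

\begin{theorem}\label{th:main}
Let $m\ge5$ and $2\le W\le m-2$, with ballots of size $W$. Let $f$ be an ordered selection of a rule $F$ that is consistent and unanimous on objects. Then $f$ is strategyproof if and only if it satisfies RCCP.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:suff}. Let $f$ be strategyproof. By Theorem~\ref{th:structure}, $f$ depends only on the approval shares. Consider a switch from $\alpha$ to $\beta$ among $n$ voters that moves the distribution from $p$ to $q$ and the outcome from $S$ to $T\ne S$.

\emph{Step 1: $\beta\notin S\setminus T$ and $\alpha\notin T\setminus S$.} A wall through which $\beta$ leaves the winning set has a form $\lambda x_\beta-\mu x_b+\kappa$ with $\lambda,\mu>0$. This form is strictly larger at $q$ than at $p$. The same holds for nearby points $p'$ and $q'$ in the interiors of $C_S$ and $C_T$. For a generic choice of these, the segment from $p'$ to $q'$ changes cells only through walls, and it passes from $C_U$ to $C_V$ only if $h_{UV}$ decreases. So $\beta$ never leaves. Reversing the switch gives the claim for $\alpha$.

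\emph{Step 2: $T=S-a+b$.} Suppose that $a\ne\alpha$ and $b\ne\beta$. Then $x_a$ does not decrease and $x_b$ does not increase, so $0\le h_{ST}(p)\le h_{ST}(q)\le0$. By Lemma~\ref{lem:cells}, both $S$ and $T$ belong to $F(p)$ and to $F(q)$. An ordered selection cannot then choose $S$ at $p$ and $T$ at $q$. Hence $a=\alpha$ or $b=\beta$, and the change is allowed.

\emph{Step 3: $|S\setminus T|\ge2$.} Among the objects other than $\alpha,\beta$, let $I$ contain those on every ballot and $J$ those on no ballot. Put $N=\Ob\setminus(I\cup J)$. Both $S$ and $T$ contain $I$ and avoid $J$, so $2\le W-|I|\le|N|-2$. If $|N|=4$, then $S\setminus T$ and $T\setminus S$ partition $N$, and Step~1 gives case~4 of Definition~\ref{def:ccp}.

Let $|N|\ge5$. Take any $A\in\Si$ that contains $I+\alpha$ and avoids $J+\beta$. Subtracting the indicator of $A$ from the approval counts at $p$ leaves integers in $[0,n-1]$ with sum $(n-1)W$. These are the counts of $n-1$ ballots: list the objects with multiplicity, equal ones consecutively, and deal them cyclically. Hence $A$ occurs in a profile with outcome $S$ in which the report $A-\alpha+\beta$ gives $T$. Strategyproofness for $A$ and for $A-\alpha+\beta$ yields both inequalities~\eqref{eq:mono} on the ground set $N$ with budget $W-|I|$. By Lemma~\ref{lem:allowed}, the change is allowed.
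\end{proof}

\section{Score Voting}\label{sec:score}

\begin{definition}
A \emph{generalized score rule} is given by real numbers $L_S(A)$ for $S\in\Si$ and $A\in\Ba$. Its winners at $p$ are the sets that maximize $L_S(p)=\sum_Ap_AL_S(A)$.

For an $m\times m$ matrix $M$, let $s_a=\sum_oM_{a,o}x_o$, and let $F_M$ be the rule with $L_S=\sum_{a\in S}s_a$. A \emph{score function}~\cite{CCDG} is a priority selection $f_M$ of $F_M$.
\end{definition}

Generalized score rules are consistent, because their scores are affine in $p$. If such a rule is strictly total, we may take $h_{ST}=L_S-L_T$ for every wall.

\subsection{Generalized score rules and valuated matroids}

\begin{definition}[\cite{DW92}]
A function $\omega:\Si\to\R$ is a \emph{valuated matroid} if, for all $S,T\in\Si$ and $a\in S\setminus T$, there is $b\in T\setminus S$ with
$\omega(S)+\omega(T)\le\omega(S-a+b)+\omega(T-b+a)$.
\end{definition}

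Adding a function $\sum_{o\in S}w_o$ preserves this exchange property. We use two standard facts \cite[Theorems~6.4 and~6.26]{Murota03}.
\begin{itemize}
\item[(V1)] A function $\omega:\Si\to\R$ is a valuated matroid if and only if, for every set $K$ of size $W-2$ and distinct $a,b,c,d\notin K$, the maximum of
\[
\omega(Kab)+\omega(Kcd),\qquad\omega(Kac)+\omega(Kbd),\qquad\omega(Kad)+\omega(Kbc)
\]
is attained at least twice.
\item[(V2)] A set maximizes a valuated matroid if no adjacent set has a larger value.
\end{itemize}

\begin{proposition}\label{prop:substitutes}
Let $\omega$ be a valuated matroid and let the functions $g_o:[0,1]\to\R$ be increasing. On any ballot domain, every priority selection of the rule that maximizes $\sum_{o\in S}g_o(x_o)+\omega(S)$ is strategyproof.
\end{proposition}

\begin{proof}
Fix $n$, and add $\varepsilon2^{-i}$ to the weight of the $i$th object in the priority order. For small $\varepsilon>0$ and every $x\in\{0,1/n,\dots,1\}^m$, the resulting objective $\Phi_x$ is a valuated matroid whose unique maximizer is the priority choice.

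Suppose that lowering $x_\alpha$ by $1/n$ changes the maximizer from $S$ to $T\ne S$. Then $\alpha\in S\setminus T$. The exchange property and the optimality of $S$ give $b\in T\setminus S$ with $\Phi_x(S-\alpha+b)\ge\Phi_x(T)$. Neither value depends on $x_\alpha$, so uniqueness gives $T=S-\alpha+b$. Thus removing an approval of $\alpha$ can only replace $\alpha$ by another object. Read backwards, adding an approval of $\beta$ can only replace an object by $\beta$. Any report arises from the sincere ballot $A$ by removing objects of $A$ and adding others, and no such step helps $A$.
\end{proof}

\begin{theorem}\label{th:matroid}
Let $m\ge5$ and $2\le W\le m-2$. On any ballot domain, let $F$ be a generalized score rule that is unanimous on objects. The following are equivalent:
\begin{enumerate}
\item some selection of $F$ is strategyproof;
\item every priority selection of $F$ is strategyproof;
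\item there are weights $d_o>0$ and a valuated matroid $\omega$ such that, for all $p$,
\[
F(p)=\argmax_{S\in\Si}\Big(\sum_{o\in S}d_ox_o(p)+\omega(S)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:substitutes} gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. Assume~1. By Lemma~\ref{lem:adjacent}, each difference $L_{I+a}-L_{I+b}$ has the form $\lambda x_a-\mu x_b+\kappa$ with $\lambda,\mu>0$.

Call $(I+a,I+b)$ an \emph{$a$-pair}. Two $a$-pairs with the same $I$, or with the same $I+b$, lie in a triangle whose third pair does not exchange $a$. Subtracting their forms shows that they have the same coefficient of $x_a$. These two moves connect all $a$-pairs, so the coefficient is a number $d_a>0$ that depends only on $a$. Hence the functions $L_S-\sum_{o\in S}d_ox_o$ differ by constants for adjacent sets, and therefore for all sets. After subtracting a common function, $L_S=\sum_{o\in S}d_ox_o+\omega(S)$.

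We check (V1). Fix $K,a,b,c,d$, and let $\{S_i,T_i\}$, for $i=1,2,3$, be the three pairs of sets that appear there. Let $\Gamma$ be the face of $\Sigma$ spanned by these six ballots. We claim that the three functions $D_i=L_{S_i}-L_{T_i}$ have a common zero on $\Gamma$. Otherwise we can separate $0$ from the compact convex set $(D_1,D_2,D_3)(\Gamma)$, and obtain $\sum_ic_iD_i<0$ on $\Gamma$. After exchanging the names $S_i$ and $T_i$ where needed, all $c_i$ are nonnegative. But $S_1,S_2,S_3$ form a triangle, so by Lemma~\ref{lem:adjacent} they all win at some point of $\Gamma$. There every $D_i$ is nonnegative, a contradiction.

Let $p$ be a common zero. Up to a term independent of $i$, both $S_i$ and $T_i$ have score $(\omega(S_i)+\omega(T_i))/2$ at $p$. By unanimity on objects, only the six sets can win at $p$. If one of the three sums were strictly largest, then $F(p)=\{S_i,T_i\}$ for that $i$. By Lemma~\ref{lem:cells} these two nonadjacent sets would share a wall, contrary to Lemma~\ref{lem:long}.
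\end{proof}

Every valuated matroid on $\Si$ occurs in this theorem after scaling. To see this, let $p$ be supported on $\Si$, and let $S$ miss an object of share $1$ or contain an object of share $0$. Then $\sum_{o\in S}x_o\le W-1$, and averaging gives
\begin{equation}\label{eq:gap}
x_b-x_a\ge\frac1{\max(W,m-W)}\qquad\text{for some }a\in S,\ b\notin S .
\end{equation}
So the rule with $d_o=1$ is unanimous on objects whenever $\max\omega-\min\omega<1/m$.

\medskip\noindent\textbf{Example.} Cohen et al.\ motivate their matrices by a council that wishes to discourage funding two sports projects together. Call these projects $1$ and $2$, and fix $0<\varepsilon<1/(2m)$. Let $\omega_0(S)=-\varepsilon$ if $S\supseteq\{1,2\}$, and $\omega_0(S)=0$ otherwise. The three sums in (V1) are equal unless $1,2\in\{a,b,c,d\}$, in which case they are $-\varepsilon,0,0$. So $\omega_0$ is a valuated matroid. With $d_o=1$ and priority order $1,2,\dots,m$, it gives a strategyproof election that is unanimous on objects.

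This election violates CCP. Let $K$ consist of $W-2$ objects other than $1,2,3,4$. The two ballots $K13$ and $K24$ elect $K13$. If the first voter switches from $1$ to $4$, then $K24$ wins. \emph{Hence RCCP cannot be replaced by CCP in Theorem~\ref{th:main}.}

\medskip
Theorem~\ref{th:main} also covers strategyproof rules that are not generalized score rules.

\begin{proposition}\label{prop:nonscore}
Under~\eqref{eq:range}, the rule that maximizes $\sum_{o\in S}\log(1+x_o)+\omega_0(S)$ is consistent and unanimous on objects, and its priority selections are strategyproof. It is not a generalized score rule.
\end{proposition}

\subsection{Score functions without totality, and at a single budget}

We return to matrices, with ballots of size $W$, and no longer assume unanimity on objects.

\begin{theorem}\label{th:nontotal}
Let $m\ge5$ and $2\le W\le m-2$, and let $f_M$ be any score function, total or not. If $f_M$ is strategyproof at budget $W$, then every switch between two profiles at which $F_M$ has a unique winner causes an allowed change. In particular, if $F_M$ has a unique winner at every profile, then $f_M$ is strategyproof if and only if it satisfies RCCP.
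\end{theorem}

\begin{proof}
Let such a switch from $\alpha$ to $\beta$ change $S$ into $T$. Let $A\in\Si$ contain $\alpha$ but not $\beta$. Take $k$ copies of the first profile and one extra voter with ballot $A$, and perform the switch in one copy after another. Each step changes the approval counts exactly as if the extra voter had reported $A-\alpha+\beta$. Hence no step increases her utility. For large $k$, continuity of the scores makes the first outcome $S$ and the last one $T$. This proves the first inequality in~\eqref{eq:mono}, and the reverse switch proves the second. Now apply Lemma~\ref{lem:allowed} and Proposition~\ref{prop:suff}.
\end{proof}

\begin{theorem}\label{th:onebudget}
Let $m\ge5$, and let $F_M$ be strictly total at one budget $W$ with $2\le W\le m-2$. The following are equivalent:
\begin{enumerate}
\item $f_M$ is strategyproof at budget $W$;
\item $M=D+r\one^{\top}+\one c^{\top}$ for a nonnegative diagonal matrix $D$ and vectors $r,c\in\R^m$;
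\item $f_M$ satisfies CCP at every budget.
\end{enumerate}
\end{theorem}

The shape in item~2 corresponds to the constraints $\Delta^+$, which Cohen et al.\ derive by choosing a budget to suit each violated constraint. What is new is that one prescribed budget forces it.

\subsection{Limits of the equivalence}

\begin{proposition}\label{prop:limits}
Each of the following classes contains a strategyproof social choice function that violates RCCP:
\begin{enumerate}
\item ordered selections of generalized score rules that are unanimous on objects, for each pair with $m\ge4$ and $1\le W<m$ that violates~\eqref{eq:range};
\item ordered selections of strictly total generalized score rules, for $m=5$ and $W=2$, even if no profile has a tie;
\item score functions, for $m=5$ and $W=3$.
\end{enumerate}
\end{proposition}

So the range in Theorem~\ref{th:main} is exact for $m\ge4$, and unanimity on objects cannot be replaced there by strict totality. The restriction on ties in Theorem~\ref{th:nontotal} cannot be dropped either.

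\section{Conclusion and perspectives}

For $m\ge5$ and $2\le W\le m-2$, the link between strategyproofness and constrained changes does not depend on a score matrix. In relaxed form, it holds for the ordered selections of all consistent rules that are unanimous on objects. Among the generalized score rules in this class, the interactions between objects that are compatible with strategyproofness are exactly the valuated matroids.

We leave three questions open. Does totality suffice in Theorem~\ref{th:structure} when all nonempty proper ballots are admitted? Does that theorem hold for rules defined only on integer profiles? Is there an explicit description of the rules, such as that of Proposition~\ref{prop:nonscore}, that are not generalized score rules?

\appendix
\section{Appendix: remaining proofs and examples}

\subsection{Proofs of Section~\ref{sec:consistent}}

\begin{proof}[Proof of Lemma~\ref{lem:allowed}]
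Let $g=\one_S-\one_T$ and $g(A)=\sum_{o\in A}g_o$. For an allowed change, $g$ is a sum of at most two vectors of the form $\one_{\{\alpha\}}-\one_{\{o\}}$ or $\one_{\{o\}}-\one_{\{\beta\}}$. Each of these has the signs required by~\eqref{eq:mono}.

Conversely, let $R=\Ob\setminus\{\alpha,\beta\}$. Condition~\eqref{eq:mono} says that $-g_\alpha\le g(K)\le-g_\beta$ for all $K\subseteq R$ of size $W-1$. Since $1\le W-1<|R|$, any two objects $o,o'\in R$ can be exchanged in such a set. Hence $|g_o-g_{o'}|\le g_\alpha-g_\beta$. There are three cases.
\begin{itemize}
\item If $g_\alpha=g_\beta$, then $g$ is constant on $R$. As $|R|\ge3$ and $g(\Ob)=0$, we get $g=0$.
\item If $g_\alpha-g_\beta=1$, then $g$ does not take both signs on $R$, and $|g(R)|=1$. So $g$ has exactly one nonzero entry on $R$, which is case~2 or~3.
\item If $g_\alpha=1$ and $g_\beta=-1$, then $K=S-\alpha$ gives $|S\setminus T|\le2$, which is case~2 or~4.\qedhere
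\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
The cells are closed and convex. The set where $S$ is the sole winner is nonempty and open in $\Sigma$, so $C_S$ is full-dimensional. If $p\in C_S\cap C_T$ lies strictly between $q,q'\in C_S$, then $T\in F(p)=F(q)\cap F(q')$. Thus $C_S\cap C_T$ is a face of $C_S$, and it is proper by strict totality. In particular, cells have disjoint interiors.

For each $T\ne S$, choose a closed half-space that contains $C_S$ and whose interior misses $C_T$. These half-spaces cut out of $\Sigma$ a polytope containing $C_S$. Its interior misses all other cells, so it equals $C_S$.

The cells therefore form a face-to-face subdivision of $\Sigma$, and items~1 and~2 are standard properties of such subdivisions. For item~3, a convex neighbourhood of $p$ in $\Sigma$ meets only $C_S$ and $C_T$, and contains interior points of both. A generic segment between such points crosses a wall, which can only be between $S$ and $T$.
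\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
Take a ball in $\Sigma$, centred in the relative interior of the wall, that meets no third cell. Since $h_{ST}(A)>h_{ST}(B)$, it contains rational points $q$ and $q+t(\delta_B-\delta_A)$, with $t>0$, at which $h_{ST}$ is respectively positive and negative. Clear denominators, and pass from the first profile to the second by changing voters from $A$ to $B$ one at a time. The outcome starts at $S$, ends at $T$, and stays in $\{S,T\}$. This proves item~1.

If a ballot $B$ prefers $S$ to $T$ and does not maximize $h_{ST}$, item~1 gives a manipulation for a voter with sincere ballot $B$. The claim about minimizers follows by exchanging $S$ and $T$. As $h_{ST}$ takes positive values, $h_{ST}(S)>0$. So all wall inequalities of $C_S$ are strict at $\delta_S$, and $C_S$ is a neighbourhood of $\delta_S$ in $\Sigma$. No other full-dimensional cell can then contain $\delta_S$.
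\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:additive}]
Write $h_{ST}=\kappa+\sum_o\eta_ox_o$. By Lemma~\ref{lem:pivot}, $\eta_o=\eta_{o'}$ whenever the ballot $S-o+o'$ prefers $S$ to $T$, or the ballot $T-o+o'$ prefers $T$ to $S$.

If $|S\setminus T|\ge3$, this applies to every $o\in S$ and $o'\notin S$, so $\eta$ is constant. If $|S\setminus T|=2$, there is an object $u\notin S\triangle T$, because $m\ge5$. Exchanging $u$ with an object of $S\triangle T$ changes the utility difference between $S$ and $T$ by only one. Each such exchange is possible in $S$ or in $T$, so $\eta$ equals $\eta_u$ on $S\triangle T$. In both cases $h_{ST}(S)=h_{ST}(T)$, contrary to $h_{ST}(S)>0>h_{ST}(T)$.

So $T=S-a+b$. The form is constant on the ballots that contain $a$ but not $b$. Since $1\le W-1\le m-3$, it follows that $\eta$ is constant outside $\{a,b\}$. When $\Ba=\Si$, the identity $\sum_ox_o=W$ lets us take this constant to be zero. Comparing the maximizer $S$ with a ballot containing neither of $a,b$, and with one containing both, gives $\eta_a\ge0\ge\eta_b$.
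\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adjacent}]
\emph{Step 1: ties.} Let $S$ and $T$ be adjacent. By unanimity on objects, only they can win on the segment $[\delta_S,\delta_T]$, and each is the sole winner at its own end. As cells are closed, some point $p_{ST}$ strictly inside the segment has $F(p_{ST})=\{S,T\}$. So $S$ and $T$ share a wall.

A triangle $S,T,U$ has the form $I+a,I+b,I+c$ or the form $Kab,Kac,Kbc$. In both cases only these three sets can win on the face $\Gamma$ spanned by $\delta_S,\delta_T,\delta_U$. The KKM lemma~\cite{KKM} states that closed sets indexed by the vertices of a simplex have a common point if every face is covered by the sets of its vertices. It gives $q\in\Gamma$ with $F(q)=\{S,T,U\}$. This point is in the relative interior of $\Gamma$, since at most two sets win on each side.

\emph{Step 2: the three forms of a triangle satisfy a linear relation with nonzero coefficients.} In the plane of $\Gamma$, the zero sets of $h_{US}$ and $h_{UT}$ are lines through $q$. If the lines coincided, $q$ would lie on the segment $[p_{US},p_{UT}]$. But $F=\{U\}$ strictly inside that segment by consistency, and only two sets win at each end. So the lines are distinct.

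Take an interior point of $\Sigma$ close to $q$. We can move it by a small vector parallel to $\Gamma$ so that both forms vanish, and it remains interior. Hence the affine subspace $E=\{h_{US}=h_{UT}=0\}$ contains interior points of $\Sigma$ arbitrarily close to $q$. All other wall inequalities of $C_U$ are strict at $q$. So a nonempty relatively open part of $E$ lies in $C_U$, and by Lemma~\ref{lem:cells} it lies in $C_S\cap C_T$ too. Therefore $h_{ST}$ vanishes on $E$, and is a linear combination of $h_{US}$ and $h_{UT}$. By symmetry any two of the three forms are independent, so no coefficient is zero.

\emph{Step 3: for $T=S-a+b$, the value $h_{ST}(A)$ depends only on $A\cap\{a,b\}$.} Lemma~\ref{lem:pivot} gives this when $A$ contains exactly one of $a,b$. For any $c\ne a,b$, complete the triangle by $U=S-a+c$ if $c\notin S$, and by $U=S-c+b$ if $c\in S$. Its other two pairs exchange $\{a,c\}$ and $\{b,c\}$. By Lemma~\ref{lem:pivot}, their forms are constant on each of the classes
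\[
\{A:A\cap\{a,b,c\}=\{c\}\}\qquad\text{and}\qquad\{A:A\cap\{a,b,c\}=\{a,b\}\}.
\]
By Step~2, so is $h_{ST}$.

A ballot that avoids $a,b$ is nonempty, so it lies in the first class for some $c$. The first classes of any two objects share a ballot of $\Si$, because $2\le W\le m-2$. So $h_{ST}$ is constant on the ballots that avoid $a,b$. Likewise, a ballot that contains $a,b$ misses some $c$, and any two second classes meet. So $h_{ST}$ is constant on these ballots too.

\emph{Step 4: additivity.} Let $z_o\in\{0,1\}$ indicate whether $o\in A$. By Step~3,
\[
h_{ST}(A)=\lambda z_a-\mu z_b+\gamma z_az_b+\kappa ,
\]
and similarly for the other two forms of a triangle. The relation of Step~2 is then a multilinear polynomial of degree at most two in $z_a,z_b,z_c$ that vanishes on all ballots. Ballots of $\Si$ realize the six nonconstant points of $\{0,1\}^3$. Since $m\ge5$, we have $W\ge3$ or $W\le m-3$, so they realize a seventh point. The alternating sum of the polynomial over the cube is zero, so it vanishes at the eighth point as well. Hence all its coefficients are zero. The monomial $z_az_b$ occurs only in $h_{ST}$, so $\gamma=0$. As $(z_a,z_b)=(1,0)$ maximizes the form, $\lambda,\mu\ge0$.

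\emph{Step 5: strict signs.} Suppose that $x_u$ has coefficient zero in the form of some pair $(I+u,I+b)$. By Step~2, the same holds for every such pair with the same $I$ or the same $I+b$, since the third pair of their triangle does not exchange $u$. These moves connect all pairs that exchange $u$, so the coefficient is always zero.

Choose distinct $a,b,c\ne u$ and a set $K$ of $W-2$ further objects. For distinct $i,j\in\{a,b,c\}$, the form of the wall between $Kij$ and $Kiu$ can be scaled to $x_j-t_{ij}$. Let $k$ be the third of these objects. At the point of Step~1 for $Kij$ and $Kik$, the set $Kiu$ does not win and $x_j+x_k=1$. Hence $t_{ij}+t_{ik}<1$. At the point of Step~1 for $Kiu$ and $Kju$, the set $Kij$ does not win and $x_i+x_j=1$. Hence $t_{ij}+t_{ji}>1$. The sum of the six numbers $t_{ij}$ is thus both less than $3$ and greater than $3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
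Project $\R^\Ba$ onto a Euclidean plane along the linear span of the ridge. The cells $C_{S_1},\dots,C_{S_r}$ around the ridge give sectors $K_1,\dots,K_r$ with apex $0$ that tile the plane. Each sector is defined by the forms of two walls. Its angle $\theta_i$ is less than $\pi$, because the ridge is a face of the cell. Hence $r\ge3$.

Let $v_i$ be the image of $\delta_{S_i}$. By Lemma~\ref{lem:pivot}, both forms defining $K_i$ are positive at $v_i$. So $v_i$ is interior to $K_i$, and the $v_i$ are distinct. By the same lemma, $v_i$ maximizes both forms among the images of ballots, so every $v_j$ lies in $v_i-K_i$. The $v_i$ are therefore the vertices of a convex $r$-gon whose angle at $v_i$ is at most $\theta_i$. Summing the angles gives $(r-2)\pi\le2\pi$, so $r\le4$.

If $r=4$, equality holds, and the two sides leaving $v_i$ point opposite to the two boundary rays of $K_i$. Looking at a side from both of its ends shows that the opposite of each boundary ray is again a boundary ray. So the four rays form two lines. If $r=3$, then $h_{ST}$ and $h_{SU}$ are coordinates on the plane, and the last assertion says that two of the $v_i$ are distinct.
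\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Call a wall \emph{long} if its sets are not adjacent. By Lemmas~\ref{lem:additive} and~\ref{lem:adjacent}, a wall is long exactly when its form is not additive.

We first examine a ridge. If it lies in four cells, opposite walls have proportional forms, so the long walls come in opposite pairs. Suppose that it lies in three cells. Each of the three forms is a combination of the other two, so there cannot be exactly one long wall. Suppose there are exactly two, with $T,U$ adjacent and $S$ adjacent to neither. Then both ballots $T$ and $U$ prefer $T$ to $S$, and both prefer $U$ to $S$. So both minimize $h_{ST}$ and $h_{SU}$, contrary to Lemma~\ref{lem:ridge}. We conclude:
\begin{itemize}
\item[$(*)$] In a plane transversal to a ridge, the rays of the long walls, if there are any, either include two opposite rays or are three rays not contained in a half-plane.
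\end{itemize}

Let $Z$ be the union of the long walls, and suppose that one of them separates $S$ and $T$. Choose interior points $q_0$ of $C_S$ and $q_k$ of $C_T$ such that $[q_0,q_k]$ crosses its relative interior. The sets $S$ and $T$ are joined by a chain of adjacent sets, and adjacent sets share a wall. So there is a polygonal path $q_0,q_1,\dots,q_k$ in the interior of $\Sigma$ that misses $Z$.

These properties survive a small perturbation of the points. We may thus assume that no $q_j$ lies on the hyperplane of a wall. We may also assume that each $\Theta_j=\operatorname{conv}(q_0,q_j,q_{j+1})$, for $1\le j<k$, is two-dimensional, misses all faces of codimension at least three, and meets ridges only transversally and away from its sides.

We show by induction that $[q_0,q_j]$ misses $Z$. This holds for $j=1$. Suppose that it holds for $j$, and that $Z\cap\Theta_j$ is nonempty. This set is a finite union of segments and misses two sides of $\Theta_j$. It is not contained in the third side, because a wall that meets this side crosses it. So its convex hull has an extreme point $z\in Z$ in the relative interior of $\Theta_j$. If $z$ is in the relative interior of a wall, it lies strictly inside a segment of $Z\cap\Theta_j$ and is not extreme. If $z$ is on a ridge, it is not extreme by~$(*)$. So $Z\cap\Theta_j$ is empty, which completes the induction. The case $j=k$ contradicts the choice of $q_0$ and $q_k$.
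\end{proof}

\subsection{Proofs of Section~\ref{sec:score}}

\begin{proof}[Proof of Proposition~\ref{prop:nonscore}]
Strategyproofness follows from Proposition~\ref{prop:substitutes}. Unanimity on objects follows from~\eqref{eq:gap}, since $\log(1+x)$ has slope at least $1/2$ on $[0,1]$ and $\varepsilon<1/(2m)$.

For each $p$ the objective is a valuated matroid. After exponentiation and cancellation of common factors, the comparison of two adjacent sets is an affine inequality in $p$. By (V2), the cells are closed and convex. Now let $F(p)\cap F(q)\ne\emptyset$, let $y$ lie strictly between $p$ and $q$, and let $T\in F(y)$. Choose $S\in F(p)\cap F(q)$ with $|S\setminus T|$ minimal. If $S\ne T$, the exchange property gives $S'\in F(y)$ adjacent to $S$ and closer to $T$. The affine function comparing $S$ with $S'$ is nonnegative at $p$ and $q$ and zero at $y$, so it is zero at both. Then $S'\in F(p)\cap F(q)$, a contradiction. So $T=S$, and the rule is consistent.

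If it were a generalized score rule, Theorem~\ref{th:matroid} would make the walls between $I+1$ and $I+3$ parallel for all $I$. But this wall has equation $1+x_1=1+x_3$ if $2\notin I$, and $1+x_1=e^\varepsilon(1+x_3)$ if $2\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:onebudget}]
The implication $3\Rightarrow1$ follows from Proposition~\ref{prop:suff}. Assume~2. At any budget, a switch weakly lowers the score of $\alpha$, weakly raises that of $\beta$, and fixes the others, up to a common shift. If $a$ leaves the winning set and $b$ enters, then $b$ has overtaken $a$, so $a=\alpha$ or $b=\beta$. As this holds for every such pair, at most one object leaves, and CCP follows.

Assume~1. Call $\{a,b\}$ \emph{regular} if $s_a-s_b=\lambda x_a-\mu x_b+\kappa$ on $\Sigma$, with $\lambda,\mu\ge0$. All forms of $F_M$ are additive, so by Lemma~\ref{lem:additive} every wall exchanges a regular pair. We claim that all pairs are regular. Suppose that $\{i,j\}$ is not.

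Take a set $I$ of $W-1$ other objects, a generic interior point $p$ of $\Sigma$, and a small $\varepsilon>0$. Consider the segment from $(1-\varepsilon)\delta_{I+i}+\varepsilon p$ to $(1-\varepsilon)\delta_{I+j}+\varepsilon p$. By Lemma~\ref{lem:pivot}, its first winner is $I+i$ and its last is $I+j$. It changes cells only through walls. Along it $x_i$ falls, $x_j$ rises, and the other shares are constant. So at each wall $i$ leaves or $j$ enters. In particular $i$ never enters and $j$ never leaves.

No wall exchanges $i$ with $j$. Hence exactly two walls are crossed, and they exchange $\{i,u\}$ and $\{u,j\}$ for a single object $u$. Thus
\[
s_i-s_u=\lambda x_i-\mu x_u+\kappa,\qquad s_j-s_u=\lambda'x_j-\mu'x_u+\kappa',
\]
where $\mu,\mu'\ge0$, and $\lambda,\lambda'>0$ because the walls are crossed. Since $\{i,j\}$ is not regular, $\mu\ne\mu'$, so $x_u$ occurs in $s_i-s_j$. The constant $1$ and any four shares are linearly independent. Therefore $u$ and the six coefficients do not depend on $I$, $p$ or $\varepsilon$.

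Since $1\le W-1\le m-3$, we can choose $I$ with or without $u$. If $u\notin I$, the middle winner is $I+u$, so both differences are nonpositive somewhere on the segment. Divide them by $\lambda$ and $\lambda'$, add, and let $\varepsilon\to0$. This gives
\[
1+\kappa/\lambda+\kappa'/\lambda'\le0 .
\]
If $u\in I$, the middle winner contains $i$ and $j$ but not $u$, and the same computation gives
\[
1+(\kappa-\mu)/\lambda+(\kappa'-\mu')/\lambda'\ge0 .
\]
Together these force $\mu=\mu'=0$, a contradiction.

So all pairs are regular. The identity $(s_a-s_b)-(s_a-s_o)=s_o-s_b$ shows that the coefficient $d_a\ge0$ of $x_a$ in $s_a-s_b$ does not depend on $b$. Hence the linear functions $s_a-d_ax_a$ differ by constants on $\Sigma$. Constants are multiples of $\sum_ox_o=W$, and the share vectors span $\R^m$. This gives~2 with $D=\operatorname{diag}(d_a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
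\emph{Item 1, for $W=1$ and $W=m-1$.} For $W=1$, let $s_1=x_1+x_3/2$ and $s_o=x_o$ otherwise, and give object $2$ the highest priority. An object of share zero never wins, so the rule is unanimous on objects. For all $o\ne o'$, the ballot $\{o\}$ maximizes the contribution to $s_o-s_{o'}$. So if a lie elects $o$, the ballot $\{o\}$ elects it too, and the function is strategyproof. The ballots $\{1\},\{2\},\{4\}$ elect $2$. A switch from $4$ to $3$ elects $1$, which is not allowed. Complementing all ballots and outcomes preserves these properties and gives the case $W=m-1$.

\emph{Item 1, for $m=4$ and $W=2$.} Let $L_S=\sum_{o\in S}d_ox_o+\omega(S)$, with $d=(1.1,\,0.9,\,1,\,1)$, $\omega(12)=\omega(34)=0.1$, and $\omega=0$ otherwise. Use the priority order $1,2,3,4$. The exchange in~\eqref{eq:gap} gains at least $0.5-0.2-0.1>0$, so the rule is unanimous on objects.

For every $S$, the ballot $A$ maximizes the contributions to $L_A-L_S$ and to $L_S-L_{\Ob\setminus A}$. So if a lie elects $A$, the truth does too, and if the truth elects $\Ob\setminus A$, every lie does too. All other sets have utility one, so the function is strategyproof. Ten ballots $13$ and ten ballots $24$ elect $12$. After one switch from $1$ to $2$, the set $34$ wins, which is not allowed.

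\emph{Item 2.} Let $\Ob=\{1,2,3,4,u\}$. For distinct $i,j\le4$, put $L_{iu}=x_i$ and $L_{ij}=x_i+x_j-0.9$. Add $p_{34}/2$ to $L_{12}$. Finally, add to the ten scores tiny constants that are, together with $1$, linearly independent over the rationals. Then no profile has a tie. Each $S$ is the sole winner at $\delta_S$, so the rule is strictly total.

If $ij$ wins, then $x_i,x_j>3/4$. This follows by comparing it with $iu$ and $ju$, using $p_{34}\le1-\max(x_1,x_2)$ for the set $12$. As the shares sum to $2$, only $iu$ or $ju$ can tie with $ij$. So, up to constants, the possible forms are $x_i-x_j$ between $iu$ and $ju$, and $x_j$ between $ij$ and $iu$, with $p_{34}/2$ added to the latter when $ij=12$. Each form is maximized by all ballots that prefer its first set, and minimized by all that prefer its second.

Hence crossing a wall in a direction $\delta_B-\delta_A$ never helps $A$. The segment between a sincere and a manipulated profile can be shrunk slightly towards a generic interior point. This keeps its direction and the winners at its ends, and makes it change cells only through walls. So the function is strategyproof.

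Only $12$ and $1u$ win on $[\delta_{12},\delta_{1u}]$, so they share a wall. Its form is larger on the ballot $34$ than on the ballot $14$. By Lemma~\ref{lem:pivot}, some switch from $3$ to $1$ changes $12$ into $1u$, which is not allowed.

\emph{Item 3.} Let $s_1=x_1-x_3-1$, $s_2=x_2-1$, $s_3=0$ and $s_4=s_5=1$, with priority order $1,\dots,5$. These scores come from a matrix, since $\sum_ox_o=3$. Objects $4$ and $5$ always win. The third winner is $1$ if $x_1=1$ and $x_3=0$. Otherwise it is $2$ if $x_2=1$, and $3$ if not.

A sincere voter approves the third winner unless it is $3$ and her ballot omits $3$. Suppose that she could then elect an object $o\in\{1,2\}$ of her ballot by lying. Her sincere ballot would also give $s_o=0$, so $3$ would not have won. Hence the function is strategyproof. A single voter with ballot $124$ elects $145$. Her switch from $4$ to $3$ elects $245$, which is not allowed.
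\end{proof}

\end{document}
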